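\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\allowdisplaybreaks[4]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Id}{I_d}
\newcommand{\etaVec}{\boldsymbol\eta}

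\begin{document}

\title{A Joint Conditional Central Limit Theorem for the Entire Hadamard
Transform under Finite Fisher Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a central limit theorem for the joint law of all $N=2^n$ outputs of
the Hadamard transform of i.i.d.\ random vectors of fixed dimension, observed
with side information. Suppose that the inputs have conditional densities and
a finite moment of some order above two. If the averaged conditional Fisher
information is finite, then the law of every output, given the earlier outputs
and the side information, can be replaced by a Gaussian law at a total cost in
relative entropy that tends to zero, with no normalization by $N$. The Gaussian
covariances can be kept in a fixed compact set of positive-definite matrices.
If the Fisher information is infinite, every approximation with such
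covariances is asymptotically singular. Log-concavity is not assumed, and the
moment assumption cannot be weakened to finite variance. The theorem holds for
tensor powers of the orthogonal $2\times2$ kernel with first entry
$\lambda\in(0,1)$ whenever $\lambda^2(1-\lambda^2)>1/6$. For every other
$\lambda$, convergence in relative entropy fails for some smooth, conditionally
log-concave input. Under the hypotheses of the positive result, the
standardized prediction errors are asymptotically Gaussian white noise
independent of the side information, and successive decoding of Gaussian
signals with Gaussian metrics loses a vanishing amount of information per
block.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An information-theoretic central limit theorem describes one linear statistic
of a sample in a very strong metric. For a normalized sum of i.i.d.\ random
variables, Barron \cite{barron} proved convergence in relative entropy, and
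Johnson and Barron \cite{johnsonbarron} proved convergence in Fisher
information. Rates were obtained by Bobkov, Chistyakov, and G\"otze
\cite{bcgentropy,bcgfisher}. In the conditional problem, each summand $\xi_j$
comes with side information $\eta_j$. The entropic form of this problem was
treated in \cite{ma,finiteentropy}. Ye and Yao \cite{yeyao} established the
Fisher-information form for conditionally log-concave vectors of any fixed
dimension.

The conditional problem in \cite{ma} arose from Hadamard compression, a
real-valued analogue of Ar{\i}kan's polar transform \cite{arikan}. There the
normalized sum is only the first of $N$ outputs. Let
$\{(\xi_j,\eta_j)\}_{j\le N}$ be independent copies of $(\xi,\eta)$, where
$\xi\in\R^d$ and $N=2^n$, and put
\begin{equation}
   (Y_1,\ldots,Y_N)^{\mathsf T}
   =H_\lambda^{\otimes n}(\xi_1,\ldots,\xi_N)^{\mathsf T},
   \qquad
   H_\lambda=
   \begin{pmatrix}
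      \lambda&\sqrt{1-\lambda^2}\\
      \sqrt{1-\lambda^2}&-\lambda
   \end{pmatrix}.
   \label{eq:transform}
\end{equation}
The Hadamard transform is the case $\lambda^2=1/2$. A successive decoder
needs the law of $Y_i$ given $Y_1,\ldots,Y_{i-1}$ and
$\etaVec=(\eta_1,\ldots,\eta_N)$, for every $i$. We ask whether all $N$ of
these laws can be replaced by Gaussian laws at once without changing the joint
distribution.

Ma et al.~\cite{ma} proved that, for scalar inputs containing an independent
Gaussian component, the conditional laws become Gaussian along almost every
polarization path. Such a statement concerns a typical output, whereas the
joint distribution accumulates the errors of all $N$ outputs. The theorem of
\cite{yeyao} concerns $i=1$. At the other end, the law for $i=N$ is a
posterior distribution in a location model, whose variance was studied by Port
and Stone \cite{portstone}. Conditional Gaussian approximation of successive
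measurements also appears, in an averaged sense, in the work of Reeves and
Pfister on random Gaussian matrices \cite{reevespfister}. Other forms of
polarization outside finite fields are studied in \cite{hat,sgkw}. None of
these results gives convergence of the joint law.

Let $m_i$ and $\Sigma_i$ be the conditional mean and covariance of $Y_i$ given
$Y_1,\ldots,Y_{i-1}$ and $\etaVec$, and define the total error
\begin{equation}
   \G_n=\sum_{i=1}^N\E\,
   D\!\left(P_{Y_i\mid Y_1,\ldots,Y_{i-1},\etaVec}\,\middle\|\,
   N(m_i,\Sigma_i)\right).
   \label{eq:total-error}
\end{equation}
By the chain rule, $\G_n$ is the relative entropy between the true joint law
and the law obtained by drawing each output from the corresponding Gaussian.
Assume that $\xi$ has a conditional density and a moment of order
$2+\varepsilon$. For the Hadamard transform we prove that
\begin{equation}
   \E I(\xi\mid\eta)<\infty
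   \qquad\Longrightarrow\qquad
   \G_n\longrightarrow0.
   \label{eq:intro-main}
\end{equation}
The proof gives convergence in total conditional relative Fisher information,
with covariances bounded above and below. For approximations with such
covariances there is a dichotomy: the least total variation distance tends to
zero if the Fisher information is finite, and to one if it is infinite.

Thus a non-Gaussian memoryless source is asymptotically indistinguishable from
a conditionally Gaussian autoregression in one fixed orthonormal basis. In the
language of \cite{maf}, a single affine autoregressive layer in this basis is
asymptotically exact. This contrasts with binary polarization, where the
number of unpolarized coordinates grows like a power of $N$ \cite{hau}.

The result does not follow from convergence of the individual outputs. We show
that, under finite variance and finite Fisher information, the outputs become
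Gaussian uniformly in $i$ for every $\lambda\in(0,1)$. Yet
\eqref{eq:intro-main} holds for all inputs with $2+\varepsilon$ moments if and
only if
\[
   \lambda^2(1-\lambda^2)>\frac16.
\]
This is the condition that the sum of the sixth powers of the entries of
$H_\lambda^{\otimes n}$ tends to zero.

The proof follows the first three derivatives of the conditional log-density.
To first order, a row $(o_j)$ of the transform averages them with weights
$o_j$, $o_j^2$, and $o_j^3$. A Gaussian with adjustable mean and covariance
absorbs the first two derivatives, so the total error is governed by the
squares of the third set of weights. The inputs need not have these
derivatives, or enough moments to control the nonlinear terms. The transform
supplies both: the first row of the kernel smooths the density, and
conditioning at the second row lightens the tails. Only a power of $\log N$
outputs escape one of these effects, and they are handled by weaker estimates.
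The projection identity for scores goes back to Stam and Blachman
\cite{stam,blachman}. Higher-order scores and their behavior under convolution
were studied by Lions and Toscani \cite{lionstoscani} and Bobkov
\cite{bobkov}, and the Hessian of the log-density is the main tool in
\cite{yeyao}.

Section~\ref{sec:preliminaries} fixes the notation, and
Section~\ref{sec:main} states the results. The joint criterion is proved in
Section~\ref{sec:proof} and the kernel threshold in
Section~\ref{sec:threshold}. Section~\ref{sec:applications} gives consequences
for source simulation and decoding. Three analytic estimates and a
counterexample are deferred to the appendices.

\section{Preliminaries and notation}
\label{sec:preliminaries}

The dimension $d\ge1$ is fixed, and side information takes values in a
Euclidean space. We always assume that $\xi$ has a jointly measurable
conditional density $f(\cdot\mid\eta)$ and that
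$\E\tr\Cov(\xi\mid\eta)<\infty$. We write $|\cdot|$ for the Euclidean norm of
a vector or tensor, and $\|Z\|_p=(\E|Z|^p)^{1/p}$. The standard Gaussian law is
$\gamma$, with density $\varphi$.

Fisher information is understood in the weak Sobolev sense. Thus
$I(f)<\infty$ means that $\sqrt f\in H^1(\R^d)$. Equivalently,
$f\in W^{1,1}(\R^d)$ and $\nabla f=f\rho$ with
$I(f)=\int|\rho|^2f<\infty$. The Fisher information of the conditional law is
the random variable $I(\xi\mid\eta)$.

\subsection{The transform}

Put $\mu=\sqrt{1-\lambda^2}$, $h_0=(\lambda,\mu)$, and $h_1=(\mu,-\lambda)$.
We index the outputs in \eqref{eq:transform} by words $b\in\{0,1\}^n$ in
lexicographic order, and write $|b|=n$. Then
\[
   o_b=h_{b_1}\otimes\cdots\otimes h_{b_n},
   \qquad
   Y_b=\sum_jo_{b,j}\xi_j,
   \qquad
   \F_b=\sigma(\etaVec,\,Y_{b'}:b'<b).
\]
Define
\begin{equation}
   a=\max(\lambda,\mu),
   \qquad
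   \alpha=(\lambda^4+\mu^4)^{1/2},
   \qquad
   \beta=2(\lambda^6+\mu^6)=2-6\lambda^2\mu^2.
   \label{eq:parameters}
\end{equation}
Every row is a unit vector with $\max_j|o_{b,j}|=a^n$ and
$\sum_jo_{b,j}^4=\alpha^{2n}$. Since $\alpha^2=1-2\lambda^2\mu^2$,
\begin{equation}
   2\alpha^4\le\beta,
   \qquad\text{with equality only if }\lambda^2=1/2.
   \label{eq:alpha-beta}
\end{equation}

\subsection{Sources and their descendants}

A \emph{source} is a pair $W=(X,\eta)$ such that $\E[X\mid\eta]=0$ and both
$X$ and its conditional score $\rho$ are square-integrable. We set
\begin{equation}
   V=\E XX^{\mathsf T},
   \qquad
   J=\E\rho\rho^{\mathsf T},
   \qquad
   r=\rho+JX,
   \qquad
   \delta(W)=\tr(VJ)-d.
   \label{eq:source}
\end{equation}
Integration by parts gives $\E[\rho\mid\eta]=0$ and
$\E\rho X^{\mathsf T}=-\Id$. Hence $V\succeq J^{-1}$, and $\delta(W)$ is the
dimensionless averaged relative Fisher information with respect to $N(0,V)$.
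Moreover,
\begin{equation}
   \delta(W)=\tr\bigl((V-J^{-1})J\bigr),
   \qquad
   \|r\|_2^2=\tr\bigl((V-J^{-1})J^2\bigr).
   \label{eq:delta-r}
\end{equation}
If $\E I(\xi\mid\eta)<\infty$, the \emph{input source} is
$(\xi-\E[\xi\mid\eta],\eta)$.

For a word $c$, apply the transform to $2^{|c|}$ independent copies of $W$.
The \emph{descendant} $W^c$ consists of $X^c=Y_c-\E[Y_c\mid\F_c]$ and the side
information $\F_c$. A superscript $c$ marks quantities that belong to $W^c$.
We have
\begin{equation}
   W^{bc}=(W^b)^c.
   \label{eq:composition}
\end{equation}
Indeed, divide the inputs into $2^{|c|}$ groups according to their last $|c|$
tensor indices. For each $b'<b$, the outputs $Y_{b'c'}$, with $c'$ arbitrary,
are an orthogonal transform of the outputs $Y_{b'}$ of the groups. Thus both
sides of \eqref{eq:composition} have the same side information.

A source has \emph{order} $k\in\{2,3\}$ if $f\in W^{k,1}$ almost surely and
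$\nabla^if=f\sigma_i$ with $\|\sigma_i\|_{k/i}<\infty$ for $1\le i\le k$. Here
$\sigma_1=\rho$. For orders two and three, respectively, define on $\{f>0\}$
\[
   \nabla\rho=\sigma_2-\rho^{\otimes2},
   \qquad
   \nabla^2\rho=\sigma_3-3\Sym(\sigma_2\otimes\rho)+2\rho^{\otimes3},
\]
and put
\begin{equation}
   A=\nabla r=\nabla\rho+J,
   \qquad
   B=\nabla A=\nabla^2\rho.
   \label{eq:AB}
\end{equation}
Since $\E\sigma_2=0$, we have $\E A=0$. The product rule
\begin{equation}
   \nabla(f\phi)=f(\nabla\phi+\phi\otimes\rho)
   \label{eq:product-rule}
\end{equation}
holds in distributions for $\phi=\rho$ at order two, and for
$\phi=\nabla\rho$ at order three. To see this, replace $f$ by $f+t$ in all
denominators and let $t\downarrow0$ by dominated convergence. Zeros of $f$ are
therefore allowed.

\subsection{Sequential Gaussian models}

Let $P_n$ be the joint law of $\etaVec$ and $(Y_b)_{|b|=n}$. A
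\emph{sequential Gaussian model} $Q$ draws $\etaVec$ from its true law and then
draws each $Y_b$ from $N(m_b,\Sigma_b)$. Here $m_b$ and $\Sigma_b\succ0$ are
measurable functions of $\etaVec$ and the earlier outputs. The model is
\emph{$\kappa$-regular} if
$\kappa^{-1}\Id\preceq\Sigma_b\preceq\kappa\Id$ for all $b$. When the
conditional scores $\rho^b$ exist, define
\begin{equation}
   \mathcal J(P_n\|Q)
   =\sum_{|b|=n}\E\left|\Sigma_b^{1/2}
   \bigl(\rho^b+\Sigma_b^{-1}(Y_b-m_b)\bigr)\right|^2.
   \label{eq:total-fisher}
\end{equation}
Pinsker's inequality, the chain rule, and the Gaussian logarithmic Sobolev
inequality \cite{gross} give
\begin{equation}
   2\TV(P_n,Q)^2\le D(P_n\|Q)\le\tfrac12\mathcal J(P_n\|Q).
   \label{eq:lsi}
\end{equation}
The model $Q_n^*$ that uses the true conditional means and covariances
minimizes $D(P_n\|Q)$, and the minimum is $\G_n$.

\subsection{Classical inequalities}

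Let $Z_j$ be independent copies of a centered random tensor $Z$, and let
$|w|_p$ be the $\ell^p$ norm of a real sequence $w$. The inequalities of
Rosenthal \cite{rosenthal} and von Bahr and Esseen \cite{vbe} state that
\begin{align}
   \Bigl\|\sum_jw_jZ_j\Bigr\|_p
   &\le C\bigl(|w|_p\|Z\|_p+|w|_2\|Z\|_2\bigr)
   \le2C|w|_2\|Z\|_p,
   &&p\ge2,
   \label{eq:rosenthal}\\
   \Bigl\|\sum_jw_jZ_j\Bigr\|_p
   &\le C|w|_p\|Z\|_p,
   &&1\le p\le2.
   \label{eq:vbe}
\end{align}
If $Z\in L^2$, the sums with $|w|_2=1$, and all their conditional
expectations, have uniformly integrable squares. This follows by splitting $Z$
into a bounded part and a part that is small in $L^2$. We also use the Gaussian
Poincar\'e inequality in $L^p$ \cite{pisier}:
\begin{equation}
   \|F-\E_\gamma F\|_{L^p(\gamma)}\le C_p\|\nabla F\|_{L^p(\gamma)},
   \qquad p\ge1.
   \label{eq:gaussian-poincare}
\end{equation}

\section{Main results}
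\label{sec:main}

\subsection{The joint criterion}

\begin{theorem}[Joint conditional central limit theorem]
\label{thm:main}
Assume that $\lambda^2(1-\lambda^2)>1/6$ and that
$\E|\xi-\E[\xi\mid\eta]|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$.
\begin{enumerate}
\item[(a)] If $\E I(\xi\mid\eta)<\infty$, there are $\kappa<\infty$ and
$\kappa$-regular sequential Gaussian models $Q_n$ such that
\[
   \mathcal J(P_n\|Q_n)\longrightarrow0.
\]
Consequently, $D(P_n\|Q_n)$, $\TV(P_n,Q_n)$, and $\G_n$ tend to zero.
\item[(b)] If $\E I(\xi\mid\eta)=\infty$, then $\TV(P_n,Q_n)\to1$ for every
$\kappa<\infty$ and every sequence of $\kappa$-regular sequential Gaussian
models.
\end{enumerate}
\end{theorem}

Section~\ref{sec:proof} contains the proof. Its first step is the following
result, which needs neither the extra moment nor the restriction on $\lambda$.

\begin{theorem}[Uniform convergence of the outputs]
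\label{thm:uniform}
For every $\lambda\in(0,1)$ and every source $W$,
\[
   \max_{|b|=n}\delta(W^b)\longrightarrow0.
\]
\end{theorem}

\begin{example}[Inputs on both sides of the criterion]
Part (a) of Theorem~\ref{thm:main} covers Laplace laws, finite Gaussian
mixtures, Student laws with more than two degrees of freedom, and gamma laws of
shape greater than two. The uniform law falls under part (b), although its
normalized sums converge in Fisher information. Thus the finite-level
condition of \cite{yeyao} does not suffice for regular approximation of the
joint law.
\end{example}

\begin{remark}[The class of models]
Some restriction on the covariances is needed in part (b). A conditionally
Gaussian input has $\G_n=0$ even if $\E\tr\Cov(\xi\mid\eta)^{-1}=\infty$.

In part (a), the covariances must in general depend on the past. Suppose that
they are deterministic and that $\TV(P_n,Q_n)\to0$. Let $p$ and $q$ be the two
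densities of the outputs given $\etaVec$. Under $Q_n$, the variable $-2\log q$
is a constant plus a $\chi^2_{Nd}$ variable. Under $P_n$, we have
$\log(p/q)\to0$ in probability and $\log p=\sum_j\log f(\xi_j\mid\eta_j)$. By
the central limit theorem, the variance of $\log f(\xi\mid\eta)$, if finite,
must then equal $d/2$.
\end{remark}

\subsection{The kernel threshold and the moment assumption}

Call a source \emph{smooth} if it has order three and
$X,\sigma_1,\sigma_2,\sigma_3$ have moments of all orders. A signal with all
moments plus independent nondegenerate Gaussian noise is an example.

\begin{theorem}[Exponent of the total error]
\label{thm:threshold}
Let $\lambda\in(0,1)$ and $\beta=2-6\lambda^2(1-\lambda^2)$.
\begin{enumerate}
\item[(a)] If the input source is smooth, then $\G_n=O(\beta_1^n)$ for every
$\beta_1>\beta$.
\item[(b)] If $\lambda^2\ne1/2$, there are a smooth, conditionally log-concave
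scalar source and a constant $c_0>0$ such that $\G_n\ge c_0\beta^n$ for all
$n$.
\end{enumerate}
In particular, $\G_n\to0$ for all inputs with finite averaged conditional
Fisher information and a moment of order above two if and only if
$\lambda^2(1-\lambda^2)>1/6$.
\end{theorem}

The proof is in Section~\ref{sec:threshold}. For the Hadamard transform, part
(a) gives $\G_n=O(N^{-1+\varepsilon})$ for every $\varepsilon>0$. The exponent
cannot be improved, since the first output alone has error of order $1/N$ for
a smooth scalar input with nonzero third cumulant \cite{bcgentropy}.

\begin{proposition}[Finite variance is not enough]
\label{prop:two-moments}
For $\lambda^2=1/2$, there is a scalar input without side information, with
finite variance and finite Fisher information, such that
$\limsup_n\G_n=\infty$.
\end{proposition}

The construction is given in Appendix~\ref{app:example}.

\section{Proof of the joint criterion}
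\label{sec:proof}

Fix $L\ge1$, and consider sources with $V,J\preceq L\Id$. Then also
$V,J\succeq L^{-1}\Id$, so $\delta(W)$ and $\|r\|_2^2$ are comparable by
\eqref{eq:delta-r}. Unless stated otherwise, constants depend only on $d$,
$\lambda$, $L$, and the exponents and parameters in the statement at hand.

\subsection{Score identities}

Fix a source $W$ and a word $c$, and write $o=o_c$. A subscript $j$ refers to
the $j$th copy of $W$. Let $\E^c$ and $\Cov^c$ denote expectation and
covariance given $\F_c$ and $X^c$, and let $\Delta Z=\E^cZ-\E[Z\mid\F_c]$. Put
\[
   R=\sum_jo_j\rho_j,
   \qquad
   R'=\sum_jo_j^2\nabla\rho_j,
   \qquad
   R''=\sum_jo_j^3\nabla^2\rho_j.
\]

\begin{lemma}[Derivatives of the conditional log-density]
\label{lem:identities}
The descendant $W^c$ is a source, and
\begin{equation}
   X^c=\Delta\sum_jo_jX_j,
   \qquad
   \rho^c=\E^cR=\Delta R.
   \label{eq:R0}
\end{equation}
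If $W$ has order two or three, so does $W^c$, and, respectively,
\begin{align}
   \nabla\rho^c&=\E^cR'+\Cov^c(R,R),
   \label{eq:R1}\\
   \nabla^2\rho^c&=\E^cR''+3\Sym\Cov^c(R',R)+\E^c(R-\E^cR)^{\otimes3}.
   \label{eq:R2}
\end{align}
\end{lemma}

\begin{proof}
Let $F$ be the product of the conditional densities of the copies. After the
orthogonal change of variables, differentiation in $y_c$ is the operator
$\sum_jo_j\nabla_{x_j}$. The first three weak derivatives of $F$ in $y_c$,
divided by $F$, are
\[
   R,\qquad R'+R^{\otimes2},\qquad R''+3\Sym(R'\otimes R)+R^{\otimes3}.
\]
Integrate out the later outputs. By Fubini's theorem, $\sigma_1^c$,
$\sigma_2^c$, and $\sigma_3^c$ are the conditional expectations $\E^c$ of these
three expressions. Jensen's inequality gives the required integrability, and
the definitions of $\nabla\rho$ and $\nabla^2\rho$ give \eqref{eq:R1} and
\eqref{eq:R2}. Finally, $\E[R\mid\F_c]=\E[\rho^c\mid\F_c]=0$.
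\end{proof}

The sum $\sum_jo_jX_j$ is constant under $\E^c$. In the covariances and in the
third central moment above, we may therefore replace $R$ by $\sum_jo_jr_j$ and
$R'$ by $\sum_jo_j^2A_j$. In particular,
\begin{equation}
   V^c\preceq V,
   \qquad
   J-J^c=\E\Cov^c(R,R)\succeq0,
   \qquad
   \tr(J-J^c)\le\|r\|_2^2.
   \label{eq:monotone}
\end{equation}
Thus $\delta$ is nonincreasing along every path, and all descendants satisfy
the bounds with the same $L$. By \eqref{eq:R0} and \eqref{eq:rosenthal},
\begin{equation}
   \|X^c\|_q\le C\|X\|_q,
   \qquad
   \|\rho^c\|_q\le C\|\rho\|_q,
   \qquad q\ge2,
   \label{eq:moments-kept}
\end{equation}
uniformly in $c$. Also, the variables $|X^c|^2$ and $|\rho^c|^2$ are uniformly
integrable over all words $c$.

\begin{lemma}[Three estimates for a single source]
\label{lem:analytic}
\leavevmode
\begin{enumerate}
\item[(a)] If $X,\rho\in L^q$, $q\ge2$, and $\Pi\succeq L^{-1}\Id$ is a
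deterministic matrix, then
\[
   \E\bigl[|X|^q\bigm|\eta\bigr]
   \le C\left(1+\E\bigl[|\rho+\Pi X|^q\bigm|\eta\bigr]\right).
\]
\item[(b)] If $p>1$ and $\phi(x,\eta)$ satisfies \eqref{eq:product-rule}, then
\begin{equation}
   \|\phi-\E[\phi\mid\eta]\|_p
   \le C\bigl(\|\nabla\phi\|_p+\|r\|_{2p}\|\phi\|_{2p}\bigr)
   \label{eq:poincare}
\end{equation}
whenever the norms on the right are finite.
\item[(c)] Suppose that, along a sequence of sources of order two, $|r|^2$ is
uniformly integrable and $\|A\|_1\to0$. Then $\|r\|_2\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app:analytic}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}

The deficit after $n$ steps is a continuous function on the compact space
$\{0,1\}^{\mathbb N}$ of paths, and it is nonincreasing in $n$. By Dini's
theorem, it suffices to prove convergence to zero along each path.

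\emph{A path that contains a zero.}
The density of $X^0=\lambda X_1+\mu X_2$ is a convolution. Placing one
derivative on each factor gives
\begin{equation}
   \sigma_2^0=(\lambda\mu)^{-1}\E^0[\rho_1\otimes\rho_2].
   \label{eq:convolution}
\end{equation}
Hence all sources after the first zero have order two. Let $b$ be such a word
on the path, and let $bc$ be a later one. By \eqref{eq:R1} and
\eqref{eq:monotone},
\[
   \|A^{bc}\|_1
   \le\Bigl\|\sum_jo_{c,j}^2A_j^b\Bigr\|_1+2\tr(J^b-J^{bc}).
\]
The first term tends to zero as $|c|\to\infty$ by the law of large numbers,
since the weights sum to one and their maximum tends to zero. The second term
is uniformly small for large $|b|$, since $J^b$ decreases along the path. Thus
$\|A^b\|_1\to0$, and Lemma~\ref{lem:analytic}(c) gives $\delta(W^b)\to0$.

\emph{The path of ones.}
This case is a conditional version of the efficiency of the Pitman estimator
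\cite{portstone}, and we include a direct proof. Let $b=1^n$, $o=o_b$, and
$S=\sum_jo_jX_j$. Every vector $X_j-o_jS$ is $\F_b$-measurable. Let
$\chi(x,\eta)\in\R^d$ be centered and bounded, with two bounded derivatives in
$x$. Define the $\F_b$-measurable predictor
\[
   T=\sum_jo_j\chi(X_j-o_jS,\eta_j).
\]
Taylor's formula gives
\[
   T=\sum_jo_j\chi(X_j,\eta_j)
   -\Bigl(\sum_jo_j^2\nabla\chi(X_j,\eta_j)\Bigr)S
   +O\bigl(|S|\min(1,a^n|S|)\bigr).
\]
The matrix in parentheses is bounded and converges in probability to
$\E\nabla\chi=-\E\chi\rho^{\mathsf T}$. Since $|S|^2$ is uniformly integrable,
\[
   \limsup_n\tr V^b
   \le\lim_n\E|S-T|^2
   =\E\bigl|X-\chi-\E[\chi\rho^{\mathsf T}]X\bigr|^2.
\]
Let $\chi\to J^{-1}\rho$ in $L^2$. The right-hand side tends to $\tr J^{-1}$.
As $V^b\succeq(J^b)^{-1}\succeq J^{-1}$, we obtain $V^b\to J^{-1}$, and hence
$\delta(W^b)\to0$. \qed

\subsection{Regularization by the transform}

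\begin{lemma}[Zeros give smoothness and ones give moments]
\label{lem:regularization}
Let $W$ be any source and let $M\ge1$.
\begin{enumerate}
\item[(a)] If $b$ contains at least $M$ zeros, then
$\|\rho^b\|_{2^{M+1}}+\|\nabla\rho^b\|_{2^M}\le C_M$. If also $M\ge2$, then
$W^b$ has order three and $\|B^b\|_{2^{M-1}}\le C_M$.
\item[(b)] If $b$ contains at least $M$ ones, then $\|X^b\|_q\le C_{M,q}$ for
$1\le q<2^M$.
\end{enumerate}
The constants do not depend on the length of $b$.
\end{lemma}

\begin{proof}
(a) Every source of order two satisfies
\begin{equation}
   \|\rho\|_{2q}^2\le C\|\sigma_2\|_q,
   \qquad q\ge2;
   \label{eq:score-doubling}
\end{equation}
compare \cite[Theorem~1.3]{bobkov}. To prove this, first add independent
Gaussian noise. This does not increase $\|\sigma_2\|_q$, and it gives the score
moments of all orders. For a coordinate $\rho^{(i)}$ of the score, integration
by parts then yields
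\[
   (2q-2)\E|\rho^{(i)}|^{2q}
   =(2q-1)\E\bigl[|\rho^{(i)}|^{2q-2}(\sigma_2)_{ii}\bigr].
\]
Apply H\"older's inequality, and remove the noise by Fatou's lemma.

We argue by induction on $M$, starting from $\|\rho^b\|_2\le C$ for all words.
Write $b=b'0b''$, where $b'$ contains at least $M-1$ zeros. By
\eqref{eq:convolution} and independence, $\sigma_2^{b'0}$ is bounded in
$L^{2^M}$. By \eqref{eq:score-doubling}, $\rho^{b'0}$ is bounded in
$L^{2^{M+1}}$. If $M\ge2$, placing two derivatives on the first factor of the
convolution gives
\[
   \sigma_3^{b'0}
   =(\lambda^2\mu)^{-1}\E^0\bigl[(\sigma_2^{b'})_1\otimes\rho_2^{b'}\bigr],
\]
which is bounded in $L^{2^{M-1}}$. The claimed bounds follow for $b'0$. They
pass to $b'0b''$ by \eqref{eq:R0}--\eqref{eq:R2}, \eqref{eq:rosenthal}, and
H\"older's inequality, because $\sum_j|o_j|^3\le\sum_jo_j^2=1$.

(b) Select $M$ positions at which $b$ has a one. After reordering tensor
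factors, $o_b=v\otimes w$, where $v=h_1^{\otimes M}$ and $w$ is a unit vector.
Index the inputs accordingly, and put
\[
   Z_k=\sum_jw_jX_{k,j}\quad(1\le k\le2^M),
   \qquad
   S=\sum_kv_kZ_k.
\]
The $Z_k$ are i.i.d.\ and centered, with covariance $V$. Changing any nonempty
set of the selected ones into zeros produces a word that precedes $b$. Hence
$\F_b$ determines the component of $(Z_k)$ orthogonal to $v$, and each
$S-Z_k/v_k$ is $\F_b$-measurable. Let $\widehat S$ be the coordinatewise median
of these $2^M$ vectors. A coordinate of $S-\widehat S$ can exceed $t$ in
absolute value only if $|Z_k/v_k|>t$ for at least $2^{M-1}$ indices $k$. By
independence and Chebyshev's inequality,
\[
   \P(|S-\widehat S|>t)\le C_Mt^{-2^M}.
\]
Since $X^b=S-\widehat S-\E[S-\widehat S\mid\F_b]$, the claim follows.
\end{proof}

\subsection{Geometric decay along every path}

\begin{lemma}[Block inequalities]
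\label{lem:block}
Let $p>1$, and let $W$ have order two, with $X,\rho\in L^{2p}$ and $A\in L^p$.
For $|c|=k$, put $t_k=a^{k(1-1/p)}$. Then
\begin{align}
   \|r^c\|_{2p}&\le C\bigl(t_k\|r\|_{2p}+\|r\|_2\bigr),
   \label{eq:I1}\\
   \|A^c\|_p&\le C\bigl(\omega_k\|A\|_p+\|r\|_{2p}^2\bigr),
   \label{eq:I2}\\
   \|r\|_p&\le C\bigl(\|A\|_p+\|r\|_{2p}^2\bigr).
   \label{eq:I3}
\end{align}
One may take $\omega_k=t_k$ if $p\le2$, and $\omega_k=\alpha^k$ if $p\ge2$. The
constant does not depend on $k$.
\end{lemma}

\begin{proof}
By \eqref{eq:R0}, the vector $\widehat r=\rho^c+JX^c$ equals
$\Delta\sum_jo_jr_j$. Since $|o|_{2p}\le t_k$, inequality
\eqref{eq:rosenthal} bounds $\|\widehat r\|_{2p}$ by the right-hand side of
\eqref{eq:I1}. Now $r^c=\widehat r-(J-J^c)X^c$. By \eqref{eq:monotone} and
Lemma~\ref{lem:analytic}(a), the last term has $L^{2p}$ norm at most
$C\|r\|_2^2(1+\|\widehat r\|_{2p})$. As $\|r\|_2\le C$, this proves
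\eqref{eq:I1}.

Next, \eqref{eq:R1} reads
\[
   A^c=\E^c\sum_jo_j^2A_j
   +\Cov^c\Bigl(\sum_jo_jr_j,\sum_jo_jr_j\Bigr)-(J-J^c).
\]
Apply \eqref{eq:vbe} or \eqref{eq:rosenthal} to the first term, with
$w_j=o_j^2$. The other two terms have $L^p$ norm at most $C\|r\|_{2p}^2$. This
gives \eqref{eq:I2}. Finally, \eqref{eq:I3} is \eqref{eq:poincare} with
$\phi=r$.
\end{proof}

\begin{proposition}[Decay with few moments]
\label{prop:decay}
Let $1<p\le2$. For a source as in Lemma~\ref{lem:block}, put
$e(W)=\|r\|_{2p}+\|A\|_p$. There are $e_0>0$ and $\vartheta\in(0,1)$ with the
following properties.
\begin{enumerate}
\item[(a)] If $e(W)\le e_0$, then $e(W^c)\le C\vartheta^{|c|}e(W)$ for all $c$.
\item[(b)] For every $K$ there are $k_0$ and $\delta_0>0$ such that
$e(W)\le K$ and $\delta(W)\le\delta_0$ imply $e(W^c)\le e_0$ for $|c|=k_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $e=e(W)\le1$ and $|c|=|c'|=k$. Lemma~\ref{lem:block} gives
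\[
   \|r^c\|_{2p}\le Ce,
   \qquad
   \|A^c\|_p+\|r^c\|_p\le C(t_k+e)e.
\]
By H\"older's inequality,
\[
   \|r^c\|_2\le\|r^c\|_p^{p-1}\|r^c\|_{2p}^{2-p}\le C(t_k+e)^{p-1}e.
\]
A second application of \eqref{eq:I1} and \eqref{eq:I2} gives
$e(W^{cc'})\le C(t_k+e)^{p-1}e$. Choose $k$ large and $e_0$ small, so that this
is at most $e/2$. Thus $e$ is halved every $2k$ steps. The bound
$e(W^c)\le Ce$, valid for words of any length, covers the intermediate steps.

(b) For $|c|=k$, we have $\|A^c\|_p\le C_K$ and $\|r^c\|_{2p}\le x$, where
$x=C(t_kK+\sqrt{\delta_0})$. For $|c'|=k$, it follows that
$e(W^{cc'})\le C(x+x^2+t_kC_K)$. Choose $k$ large and $\delta_0$ small.
\end{proof}

\begin{proposition}[The decay exponent with many moments]
\label{prop:sharp-decay}
For every $\alpha_1\in(\alpha,1)$ there are $q\ge16$ and $s_0>0$ with the
following property. If $W$ has order two, $X\in L^q$, and
$s=\|r\|_q+\|A\|_q\le s_0$, then
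\begin{equation}
   \|r^c\|_8+\|A^c\|_8\le Cs\,\alpha_1^{|c|}
   \qquad\text{for all }c.
   \label{eq:sharp-decay}
\end{equation}
\end{proposition}

\begin{proof}
Proposition~\ref{prop:decay} with $p=2$ gives
$\|r^c\|_2\le Cs\vartheta^{|c|}$. By \eqref{eq:I1} with $2p=q\ge4$, we have
$\|r^c\|_q\le Cs$, and then
\[
   \|r^{cc'}\|_q\le Cs\bigl(a^{|c'|/2}+\vartheta^{|c|}\bigr).
\]
Splitting a word into two nearly equal halves gives
$\|r^c\|_q\le Cs\theta_0^{|c|}$, where $\theta_0<1$ does not depend on $q$.

We now improve the rate at the cost of integrability. Suppose that
$\|r^c\|_{2p}\le Cs\theta^{|c|}$ for all $c$, where $4\le2p\le q$. Put
$x_\ell=\max_{|c|=\ell}\|A^c\|_p$. By \eqref{eq:I2}, $x_\ell\le Cs$, and for a
sufficiently large fixed $k$,
\[
   x_{\ell+k}\le\tfrac12\alpha_1^kx_\ell+Cs^2\theta^{2\ell}.
\]
Hence $x_\ell\le Cs\max(\alpha_1,\theta^2)^\ell$. By \eqref{eq:I3}, the same
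bound holds for $\|r^c\|_p$.

Choose $m\ge1$ with $\theta_0^{2^m}\le\alpha_1$, and take $q=2^{m+3}$. After
$m$ such improvements we obtain \eqref{eq:sharp-decay}.
\end{proof}

\subsection{Contraction of the total error}

Define
\begin{equation}
   \Gamma(W)=\inf_\Pi\E\bigl|\Pi^{-1/2}(\rho+\Pi X)\bigr|^2,
   \label{eq:Gamma}
\end{equation}
where $\Pi$ ranges over symmetric $\eta$-measurable matrices with
$(2L)^{-1}\Id\preceq\Pi\preceq2L\Id$. The choice $\Pi=J$ gives
$\Gamma(W)\le L\|r\|_2^2$.

\begin{proposition}[Total error below a nearly Gaussian source]
\label{prop:total}
For every $\beta_1>\beta$ there are $q\ge16$ and $s_0>0$ with the following
property. If $W$ has order three, $X\in L^q$, $B\in L^2$, and
$s=\|r\|_q+\|A\|_q\le s_0$, then
\[
   \sum_{|c|=\ell}\Gamma(W^c)\le C\bigl(\|B\|_2^2+s^4\bigr)\beta_1^\ell
   \qquad\text{for all }\ell\ge0.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:alpha-beta}, there is $\alpha_1\in(\alpha,1)$ with
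$2\alpha_1^4<\beta_1$. Take $q$ and $s_0\le1$ from
Proposition~\ref{prop:sharp-decay}, and put $\epsilon_\ell=s\alpha_1^\ell$.

Let $|c|=\ell$ and $i\in\{0,1\}$. Apply \eqref{eq:R2} to the single step from
$c$ to $ci$, with $r^c$ and $A^c$ in the last two terms. By
\eqref{eq:sharp-decay},
\begin{equation}
   \Bigl\|B^{ci}-\E^i\bigl[h_{i,1}^3B_1^c+h_{i,2}^3B_2^c\bigr]\Bigr\|_2
   \le C\epsilon_\ell^2.
   \label{eq:B-step}
\end{equation}
The cross terms for the two rows cancel, so
\[
   \|\lambda^3B_1^c+\mu^3B_2^c\|_2^2+\|\mu^3B_1^c-\lambda^3B_2^c\|_2^2
   =\beta\|B^c\|_2^2.
\]
Put $z_\ell=(\sum_{|c|=\ell}\|B^c\|_2^2)^{1/2}$. The inequalities of Jensen and
Minkowski give
\[
   z_{\ell+1}\le\sqrt\beta\,z_\ell+Cs^2(2\alpha_1^4)^{\ell/2},
\]
and therefore
\begin{equation}
   z_\ell^2\le C\bigl(\|B\|_2^2+s^4\bigr)\beta_1^\ell.
   \label{eq:B-total}
\end{equation}

It remains to bound $\Gamma$ in terms of $B$. Fix $c$ with $|c|=\ell$, and omit
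it from the notation. Put $\Lambda=\E[A\mid\eta]$ and $\phi=r-\Lambda X$. Then
$\E[\phi\mid\eta]=0$ and $\nabla\phi=A-\Lambda$. By
Lemma~\ref{lem:analytic}(a), $\|X\|_8\le C$, so
$\|\phi\|_4\le C\epsilon_\ell$. Two applications of \eqref{eq:poincare} give
\[
   \|\phi\|_2
   \le C\bigl(\|A-\Lambda\|_2+\epsilon_\ell^2\bigr)
   \le C\bigl(\|B\|_2+\epsilon_\ell^2\bigr).
\]
In \eqref{eq:Gamma}, choose $\Pi=J-\Lambda$ when $|\Lambda|\le1/(2L)$, and
$\Pi=J$ otherwise. Then $|\rho+\Pi X|\le|\phi|+2L|\Lambda|^2|X|$, and hence
\[
   \Gamma(W^c)\le C\bigl(\|B^c\|_2^2+\epsilon_\ell^4\bigr).
\]
Sum over $c$, and use \eqref{eq:B-total} and
$2^\ell\epsilon_\ell^4\le s^4\beta_1^\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Sufficiency.}
Let $W$ be the input source. Choose $L\ge1$ with $V,J\preceq L\Id$, and
$p\in(1,2]$ with $X\in L^{2p}$. In this part, constants may depend on $W$.

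Every word other than $1^n$ has a unique form $1^m0c$. By
Lemma~\ref{lem:regularization}(a) and \eqref{eq:moments-kept}, $e(W^b)$ is
bounded over all words $b$ that contain a zero. By Theorem~\ref{thm:uniform},
$\delta(W^b)$ is uniformly small for all sufficiently long words. The two parts
of Proposition~\ref{prop:decay} therefore give
\begin{equation}
   e(W^{1^m0c})\le C\vartheta^{|c|},
   \qquad
   \Gamma(W^{1^m0c})\le C\vartheta^{2|c|},
   \label{eq:pathwise}
\end{equation}
uniformly in $m$ and $c$. Define
\[
   F_m(\ell)=\sum_{|c|=\ell}\Gamma(W^{1^m0c}).
\]
We claim that, for some $\tau<1$,
\begin{equation}
   F_m(\ell)\le C\tau^\ell
   \qquad\text{for all }m,\ell\ge0.
   \label{eq:claim}
\end{equation}

The assumption on $\lambda$ says that $\beta<1$. Fix $\beta_1\in(\beta,1)$, and
take $q$ and $s_0$ from Proposition~\ref{prop:total}. Choose $M_0$ with
$2^{M_0}>2q$. Suppose that $c$ contains at least $M_0$ zeros and $M_0$ ones. By
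Lemma~\ref{lem:regularization}, the source $W^{1^m0c}$ has $X$, $r$, and $A$
bounded in $L^{2q}$, and $B$ bounded in $L^2$. Interpolation with
\eqref{eq:pathwise} shows that its value of $\|r\|_q+\|A\|_q$ tends to zero as
$|c|\to\infty$, uniformly in $m$. Choose $M\ge M_0$ so that this value is at
most $s_0$ when $|c|\ge M$.

Call a word \emph{mixed} if it contains at least $M$ zeros and $M$ ones. At
most $2(1+\ell)^M$ words of length $\ell$ are not mixed. By
\eqref{eq:pathwise}, their contribution to $F_m(\ell)$ decays exponentially.

Every mixed word has a shortest mixed prefix. Removing the last letter of this
prefix leaves a word that is not mixed. Hence there are at most $4(1+j)^M$ such
prefixes of length $j$. By Proposition~\ref{prop:total} and
\eqref{eq:pathwise}, the words of length $\ell$ that extend one of them
contribute at most
\[
   C\min\bigl(\beta_1^{\ell-j},\,2^{\ell-j}\vartheta^{2\ell}\bigr).
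\]
Choose $t>0$ with $2^t\vartheta^2<1$. The minimum is at most $\beta_1^{t\ell}$
if $\ell-j\ge t\ell$, and at most $(2^t\vartheta^2)^\ell$ otherwise. The number
of prefixes is polynomial in $\ell$, so \eqref{eq:claim} follows.

We now have
\[
   \sum_{|b|=n}\Gamma(W^b)
   =\Gamma(W^{1^n})+\sum_{\ell=0}^{n-1}F_{n-1-\ell}(\ell).
\]
By Theorem~\ref{thm:uniform}, the first term tends to zero, and so does
$F_{n-1-\ell}(\ell)$ for each fixed $\ell$. Dominated convergence and
\eqref{eq:claim} give
\[
   \sum_{|b|=n}\Gamma(W^b)\longrightarrow0.
\]
Let $Q_n$ use the true conditional means and the covariances $\Pi_b^{-1}$,
where $\Pi_b$ attains \eqref{eq:Gamma} for $W^b$ to within $4^{-n}$. This model
is $2L$-regular, and $\mathcal J(P_n\|Q_n)\to0$. The remaining assertions
follow from \eqref{eq:lsi}.

\medskip
\emph{Necessity.}
Suppose that $\TV(P_n,Q_n)\le1-\epsilon$ along a subsequence, where
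$\epsilon>0$ and the models are $\kappa$-regular. We show that the Fisher
information is finite. Put $M=\lceil8/\epsilon^2\rceil$, and let $\theta$ be a
multiple of a coordinate vector with $|\theta|=\epsilon/(M\sqrt\kappa)$. For
$1\le l\le M$, let $P_n^l$ and $Q_n^l$ be obtained by adding $l\theta$ to the
last output. Pinsker's inequality gives
\[
   \TV(Q_n^l,Q_n)\le\tfrac12\sqrt\kappa\,l|\theta|\le\epsilon/2,
\]
and hence $\TV(P_n^l,Q_n)\le1-\epsilon/2$. The functions
$u_l=\min(1,dP_n^l/dQ_n)$ therefore have $Q_n$-mean at least $\epsilon/2$.
Expanding the second moment of $\sum_lu_l$, we find $l\ne l'$ with
$\int u_lu_{l'}\,dQ_n\ge\epsilon^2/8$. This integral is a lower bound for the
Hellinger affinity of $P_n^l$ and $P_n^{l'}$.

Let $o$ be the last row of the transform, and put
\[
   \mathsf a(y)=\E\int\sqrt{f(x\mid\eta)f(x+y\mid\eta)}\,dx.
\]
Shifting the last output by $\theta$ shifts $\xi_j$ by $o_j\theta$. The
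affinity is thus $\prod_j\mathsf a((l-l')o_j\theta)$, and
\[
   \sum_j\bigl(1-\mathsf a((l-l')o_j\theta)\bigr)\le\log(8/\epsilon^2).
\]
Since $\sum_jo_j^2=1$, some term is at most $o_j^2\log(8/\epsilon^2)$. As
$0<|o_j|\le a^n$, we obtain nonzero vectors $y_n\to0$, parallel to $\theta$,
such that
\[
   \E\bigl\|\sqrt{f(\cdot+y_n\mid\eta)}-\sqrt{f(\cdot\mid\eta)}\bigr\|_{L^2(dx)}^2
   =2(1-\mathsf a(y_n))\le C|y_n|^2.
\]
A weak limit of the difference quotients in $L^2(dx\,P_\eta)$ is a weak partial
derivative of $\sqrt f$. This holds for every coordinate, so
$\E I(\xi\mid\eta)<\infty$. \qed

\section{Proof of the kernel threshold}
\label{sec:threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
\emph{Upper bound.}
By \eqref{eq:R0}--\eqref{eq:R2}, the descendants of a smooth source have $X$,
$r$, $A$, and $B$ uniformly bounded in every $L^q$. Theorem~\ref{thm:uniform}
and Proposition~\ref{prop:decay} show that $e(W^b)\to0$ uniformly as
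$|b|\to\infty$. By interpolation, all sources at some fixed level satisfy the
hypotheses of Proposition~\ref{prop:total}. Apply it to each of them, and use
\eqref{eq:lsi}.

\medskip
\emph{Lower bound.}
Let $d=1$. Choose $\psi\in C_c^\infty(\R)$ with
\[
   \int\psi\varphi=\int x\psi\varphi=0,
   \qquad
   \int\psi'''\varphi=\int(x^3-3x)\psi\varphi\ne0.
\]
Let $\eta$ be a uniform random sign, and put
\[
   f(x\mid\eta)=\varphi(x)\bigl(1+t\eta\psi(x)\bigr).
\]
For small $t>0$, this source is smooth and conditionally log-concave, and we
may take $L=2$. In what follows, $C$ and the positive constants $c_1,c_2,\ldots$
do not depend on $t$.

Put $\omega=\sqrt{\beta/2}$. By \eqref{eq:alpha-beta}, there is
$\alpha_1>\alpha$ with $\alpha_1^2<\omega$. Since $\|r\|_q+\|A\|_q=O(t)$ for
each $q$, Proposition~\ref{prop:sharp-decay} gives
\[
   \|r^b\|_8+\|A^b\|_8\le C\epsilon_n,
   \qquad
   \epsilon_n=t\alpha_1^n,\quad n=|b|.
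\]
Define $k^b=\E[B^b\mid\F_b]$, and write $\sd$ for standard deviation. For the
empty word, $k=t\eta\int\psi'''\varphi+O(t^2)$, so $\sd(k)\ge c_1t$. Condition
\eqref{eq:B-step} on the side information of the two copies of $W^b$.
Conditioning cannot increase a standard deviation, and
$h_{i,1}^6+h_{i,2}^6=\omega^2$. Hence
\[
   \sd(k^{bi})
   \ge\sd\bigl(h_{i,1}^3k_1^b+h_{i,2}^3k_2^b\bigr)-C\epsilon_n^2
   =\omega\sd(k^b)-C\epsilon_n^2.
\]
Since $\sum_n(\alpha_1^2/\omega)^n<\infty$, iteration gives, for small $t$,
\begin{equation}
   \|k^b\|_2\ge(c_1t-Ct^2)\omega^n\ge c_2t\omega^n.
   \label{eq:k-lower}
\end{equation}

Fix $b$ and omit the superscript. Let $\E_b$ denote expectation given $\F_b$,
and put $\nu_j=\E_bX^j$. Integration by parts gives
\[
   k=J\,\E_b[AX]-\E_b[Ar],
   \qquad
   \E_b[AX]=J\,\E_b[rX^2]-\E_b[r^2X],
   \qquad
   \E_b[rX^2]=J\nu_3.
\]
Thus $\|k-J^3\nu_3\|_2\le C\epsilon_n^2$. For small $t$,
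\eqref{eq:k-lower} yields $\|\nu_3\|_2\ge c_3t\omega^n$.

Let $g$ be the $N(0,\nu_2)$ density, and let $D_b=D(f\|g)$ for the conditional
density $f$ of $X$. The squared Hellinger distance is at most $D_b$, so the
Cauchy--Schwarz inequality gives
\[
   \nu_3^2=\Bigl(\int x^3(f-g)\Bigr)^2
   \le2(\nu_6+15\nu_2^3)D_b\le32\nu_6D_b.
\]
By Lemma~\ref{lem:analytic}(a), $\nu_6\le C(1+\E_br^6)$. On the event
$\{\E_br^6\le1\}$ we get $\nu_3^2\le CD_b$. On its complement,
$\nu_3^2\le\nu_6\le C\,\E_br^6$. Therefore
\[
   c_3^2t^2\omega^{2n}\le C\,\E D_b+C\epsilon_n^6.
\]
For small $t$, the last term can be absorbed on the left, uniformly in $n$.
Summing over the $2^n$ words gives $\G_n\ge c_4t^2\beta^n$.

If $\lambda^2(1-\lambda^2)\le1/6$, then $\beta\ge1$, so this source has
$\G_n\not\to0$. Together with Theorem~\ref{thm:main}, this proves the last
assertion.
\end{proof}

\section{Information-theoretic consequences}
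\label{sec:applications}

In this section, $m_b$ and $\Sigma_b$ are the true conditional mean and
covariance of $Y_b$ given $\F_b$.

\subsection{Gaussian innovations and source simulation}

Standardized prediction errors are always uncorrelated. The joint theorem shows
that they are asymptotically independent and Gaussian as a whole block.

\begin{corollary}[Whitening of the entire block]
\label{cor:innovations}
Assume the hypotheses of Theorem~\ref{thm:main}(a). Put
$\zeta_b=\Sigma_b^{-1/2}(Y_b-m_b)$ and $\boldsymbol\zeta=(\zeta_b)_{|b|=n}$.
Then
\[
   I(\boldsymbol\zeta;\etaVec)
   +D\bigl(P_{\boldsymbol\zeta}\,\|\,\gamma^{\otimes N}\bigr)
   =\G_n\longrightarrow0.
\]
Conversely, the recursion $Y_b=m_b+\Sigma_b^{1/2}\zeta_b$, driven by Gaussian
white noise independent of $\etaVec$ and followed by the inverse transform,
reproduces the joint law of the $N$ input pairs with vanishing total variation
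error.
\end{corollary}

\begin{proof}
For fixed $\etaVec$, the map $(Y_b)\mapsto\boldsymbol\zeta$ is a triangular
bijection. It sends $Q_n^*$ to $P_{\etaVec}\otimes\gamma^{\otimes N}$ and
preserves relative entropy. The identity follows from the chain rule, and the
second assertion follows from \eqref{eq:lsi}.
\end{proof}

\subsection{Successive decoding with Gaussian metrics}

Consider a memoryless channel with input $\xi\sim N(0,\Sigma)$, where
$\Sigma\succ0$, and output $\eta$. The transmitter draws i.i.d.\ symbols
$Y_b\sim N(0,\Sigma)$ and sends their inverse transform. At stage $b$, the
receiver knows the channel outputs and the earlier symbols. It scores a
candidate $y$ by the metric
\[
   q_b(y)=\frac{\varphi_{\Sigma_b}(y-m_b)}{\varphi_\Sigma(y)},
\]
where $\varphi_\Sigma$ is the $N(0,\Sigma)$ density. This metric has mean one
under the input law. Hence $R_b=\E\log q_b(Y_b)$ is a lower bound for its
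generalized mutual information, and is achievable by coding across independent
blocks \cite{kaplanshamai}.

\begin{corollary}[Vanishing loss per block]
\label{cor:decoding}
If $\lambda^2(1-\lambda^2)>1/6$ and $\E I(\xi\mid\eta)<\infty$, then
\[
   N\,I(\xi;\eta)-\sum_{|b|=n}R_b=\G_n\longrightarrow0.
\]
\end{corollary}

\begin{proof}
By orthogonality and the chain rule,
\[
   \sum_b\E\log\varphi_{\Sigma_b}(Y_b-m_b)=-N\,\E h(\xi\mid\eta)-\G_n,
   \qquad
   \sum_b\E\log\varphi_\Sigma(Y_b)=-Nh(\xi).
\]
Subtract these identities. The Gaussian input has all moments, so
Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}[State-dependent additive noise]
Let $\eta=(\xi+Z,S)$, where the noise and the state $(Z,S)$ are independent of
$\xi$. The conditional score of $\xi$ is $-\Sigma^{-1}\xi-\rho_{Z\mid S}(Z)$.
Corollary~\ref{cor:decoding} therefore applies whenever
$\E I(Z\mid S)<\infty$, with no moment assumption on the noise. For comparison,
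direct nearest-neighbor decoding of Gaussian codebooks attains only the rate of
the Gaussian channel with the same noise power \cite{lapidoth}. The corollary
concerns achievable rates; it makes no claim about the cost of computing $m_b$
and $\Sigma_b$.
\end{remark}

\appendices

\section{Proof of Lemma~\ref{lem:analytic}}
\label{app:analytic}

(a) Fix $\eta$. Integration by parts against $|x|^{q-2}x$ gives
\[
   L^{-1}\int|x|^qf
   \le\int|x|^{q-2}x^{\mathsf T}(\rho+\Pi x)f+(d+q-2)\int|x|^{q-2}f.
\]
Young's inequality proves the claim.

For (b) and (c), the change of variables $x\mapsto J^{1/2}x$ reduces the
problem to $J=\Id$. It changes the norms by factors depending only on $d$ and
$L$.

(b) Fix $\eta$, and center $\phi$ under $f$. Centering preserves
\eqref{eq:product-rule} and at most doubles the $L^{2p}$ norm. Put
$g=f/\varphi$, so that $\nabla g=gr$, and let $F=g^{1/p}\phi$. Approximating $F$
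by $(g+t)^{1/p-1}g\phi$ and using \eqref{eq:product-rule}, we obtain
\[
   |\nabla F|\le g^{1/p}\bigl(|\nabla\phi|+|r||\phi|\bigr).
\]
Hence \eqref{eq:gaussian-poincare} gives
\[
   \|F-\E_\gamma F\|_{L^p(\gamma)}
   \le C\bigl(\|\nabla\phi\|_{L^p(f)}+\|r\|_{L^{2p}(f)}\|\phi\|_{L^{2p}(f)}\bigr).
\]
Because $\phi$ is centered, $\E_\gamma[Fg^{1-1/p}]=0$. H\"older's inequality
and \eqref{eq:gaussian-poincare} with exponent one give
\[
   |\E_\gamma F|
   \le\|F\|_{L^p(\gamma)}\|1-g\|_{L^1(\gamma)}^{1-1/p}
   \le C\|F\|_{L^p(\gamma)}\|r\|_{L^1(f)}^{1-1/p}.
\]
If $\|r\|_{L^1(f)}$ is below a small constant, this term is at most half of
$\|F\|_{L^p(\gamma)}=\|\phi\|_{L^p(f)}$ and can be absorbed. Otherwise, the
bound $\|\phi\|_{L^p(f)}\le C\|r\|_{L^{2p}(f)}\|\phi\|_{L^{2p}(f)}$ is
immediate. Raise the resulting inequality to the power $p$, average over
$\eta$, and apply the Cauchy--Schwarz inequality.

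(c) Let $\psi$ be a smooth probability density supported in the unit ball, and
put $\psi_t(u)=t^{-d}\psi(u/t)$. Let $U$ be the sum of $r(X)$ and an independent
vector with density $\psi_t$. Given $\eta$, the joint density of $(X,U)$ is
\[
   F_u(x)=f(x)\psi_t(u-r(x)).
\]
The regularization used for \eqref{eq:product-rule} justifies the identity
\[
   \nabla F_u+(x-u)F_u=(r-u)F_u-f\,A\,\nabla\psi_t(u-r).
\]
Let $\gamma_u=N(u,\Id)$ and $\pi(u)=\int F_u(x)\,dx$. Apply the $L^1$
Poincar\'e inequality for $\gamma_u$ to $F_u/\varphi(\cdot-u)$, and integrate
over $u$ and $\eta$. This gives
\[
   \E\iint|F_u(x)-\pi(u)\varphi(x-u)|\,dx\,du
   \le\tau:=C\bigl(t+t^{-1}\|A\|_1\bigr).
\]
Define $r$ arbitrarily where $f=0$, and put
$\mathcal B_u=\{x:|r(x)-u|>t\}$. Since $F_u$ vanishes on $\mathcal B_u$,
\[
   \E\,\gamma_U(\mathcal B_U)\le\tau.
\]
If $2t<|u-u'|\le K$, then $\mathcal B_u\cup\mathcal B_{u'}=\R^d$. Hence
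\[
   \gamma_u(\mathcal B_u)+\gamma_{u'}(\mathcal B_{u'})
   \ge\int\min\bigl(\varphi(x-u),\varphi(x-u')\bigr)\,dx\ge c_K>0.
\]
For a conditionally independent copy $(X',U')$, it follows that
\[
   \P(2t<|U-U'|\le K)\le2\tau/c_K.
\]
Along the given sequence, choose $t\to0$ so slowly that $\tau\to0$. The vectors
$r(X)$ are tight, so $r(X)-r(X')\to0$ in probability. Uniform integrability
gives convergence in $L^2$. Since $\E[r\mid\eta]=0$,
\[
   2\|r\|_2^2=\E|r(X)-r(X')|^2\longrightarrow0.
\]
This completes the proof. \qed

\section{Proof of Proposition~\ref{prop:two-moments}}
\label{app:example}

Put $n_k=4^k$, $N_k=2^{n_k}$, and $p_k=2^{-k}/(400N_k)$ for $k\ge1$. Let $Z$ be
symmetric, with $|Z|=20\sqrt{N_k}$ with probability $p_k$, and $Z=0$ otherwise.
Let $\xi=G+Z$, where $G$ is an independent standard Gaussian variable. Then
$\E\xi^2=2$ and $I(\xi)\le1$.

Take $n=n_k$ and $N=N_k$. For $1\le j\le n/2$, consider the word
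$b=0^{j-1}10^{n-j}$. The $\sigma$-field $\F_b$ is generated by the sums of the
inputs over $N/2^j$ disjoint blocks of size $2^j$. Exchanging the two halves of
every block preserves these sums and changes the sign of $Y_b$. Thus
$\E[Y_b\mid\F_b]=0$.

Let $\mathcal E$ be the event that exactly one input has $|Z|=20\sqrt N$ and
none has a larger value of $|Z|$. Then
\[
   \P(\mathcal E)\sim Np_k=2^{-k}/400.
\]
The probability of two such inputs, or of a larger one, is $o(2^{-k})$. Let
$\mathcal A\in\F_b$ be the event that some block sum exceeds $10\sqrt N$ in
absolute value.

Set $Z$ to zero whenever $|Z|\ge20\sqrt N$. Since $N_{k-1}=N^{1/4}$, the
modified inputs have fourth moment $O(N^{1/4})$. The probability that one of
their block sums exceeds $10\sqrt N$ in absolute value is therefore at most
\[
   \frac N{2^j}\cdot\frac{C(2^jN^{1/4}+4^j)}{N^2}=O(N^{-1/2}).
\]
It follows that $\P(\mathcal A\triangle\mathcal E)=o(\P(\mathcal E))$,
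uniformly in $j$.

Let $\mathcal B=\{y:||y|-20|\le4\}$. Conditionally on $\mathcal E$, the output
$Y_b$ is $\pm20$ plus an error of second moment at most three. Chebyshev's
inequality gives
\[
   \P(Y_b\in\mathcal B\mid\mathcal A)\ge\frac{13}{16}-o(1)\ge\frac34
\]
for large $k$. On the other hand, every centered Gaussian density is at most
$1/(16\sqrt{2\pi e})$ on $\mathcal B$, a set of length $16$. Every centered
Gaussian law therefore gives $\mathcal B$ mass at most $1/4$.

By the inequalities of Pinsker and Jensen, the term of $\G_n$ indexed by $b$ is
at least $\P(\mathcal A)/2$. There are $n/2$ choices of $j$, so, for large $k$,
\[
   \G_{n_k}\ge\frac{n_k}{8}\cdot\frac{2^{-k}}{400}=\frac{2^k}{3200}
   \longrightarrow\infty.
\]
This completes the proof. \qed

\end{document}
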